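\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Near-Optimal Noise--Time Tradeoff for Learning\\ Functions of Halfspaces under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
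\maketitle

\begin{abstract}
We consider learning an arbitrary Boolean function of $k$ halfspaces on $\R^d$ under the standard Gaussian, when an $\eta$ fraction of the labels is adversarial. Diakonikolas, Kane and Zarifis proved a Statistical Query (SQ) lower bound of $d^{\Omega(k)}$ for $\eta=0$, whereas polynomial regression needs exponent $k^2$. We determine the exponent of $d$ at every noise rate, up to a factor $O(\log^2k)$: it is $k+k^2/\log(1/\eta)$. For $2^{-k}\le\eta\le k^{-C}$, our algorithm achieves error $\eta^{0.99}$ in time $d^{O(k^2\log^2k/\log(1/\eta))}\eta^{-O(k)}$. Conversely, even weak learning has SQ complexity $d^{\Omega(k^2/\log(1/\eta))}$.

The algorithm rests on a new inequality. Every Boolean function of $k$ halfspaces has Gaussian noise stability at least $\exp(-O(k\theta\log k))$ at angle $\theta\le1/4$. The classical union bound says nothing once $\theta\gg1/k$, and the parity of $k$ orthogonal halfspaces shows that our bound is sharp up to the logarithm.
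\end{abstract}

\section{Introduction}

\subsection{Background and Problem Motivation}

A \emph{function of $k$ halfspaces} has the form
\[
f(x)=G\big(\sign\,\ell_1(x),\dots,\sign\,\ell_k(x)\big),\qquad \ell_i(x)=\ip{a_i}{x}+b_i ,
\]
where $G:\{\pm1\}^k\to\R$ is arbitrary. Let $\mathcal C_k$ be the class of such functions with values in $\{\pm1\}$. It contains decision lists and decision trees with $k$ linear tests, and threshold circuits of any size and depth in which $k$ gates read the input.

\begin{problem}[Learning Functions of Halfspaces with Adversarial Label Noise]\label{prob:main}
The learner receives $k$, $\eta$, and i.i.d.\ examples $(x,y)\in\R^d\times\{\pm1\}$ with $x\sim\mathcal N(0,I)$. The only assumption on the labels is that $\opt:=\inf_{f\in\mathcal C_k}\pr[f(x)\ne y]$ is at most $\eta$. The learner must find a hypothesis $h$ with small error $\pr[h(x)\neq y]$.
\end{problem}

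The standard approach goes back to Klivans, O'Donnell and Servedio~\cite{KOS04,KOS08}. Rotating a Gaussian vector through an angle $\theta$ changes the value of one halfspace with probability at most $\theta/\pi$. By a union bound, $f$ is stable at angles $\theta\ll1/k$, so its Hermite expansion is concentrated on degree $O(k^2)$. Polynomial regression~\cite{KKMS08} then gives error $\opt+\eps$ in time $d^{\widetilde O(k^2/\eps^2)}$~\cite{PSW26}; see~\cite{TV26} for a proper learner. Recent partitioning algorithms~\cite{DKM26,DIKM26} remove $\eps$ from the exponent of $d$. The faster one has error $(1+c)\opt+\eps$ and dimension dependence $d^{\widetilde O(k^5/c^4)}$. For \emph{intersections} of halfspaces a constant exponent suffices~\cite{Vem10,DIKZ25}, but this relies on convexity. We know of no published algorithm for all of $\mathcal C_k$ with exponent $o(k^2)$.

On the other side, Diakonikolas, Kane and Zarifis~\cite{DKZ20} constructed a Boolean function on $\R$ with $k$ breakpoints whose first $k$ Gaussian moments vanish. Placed along a hidden direction, it gives an SQ lower bound of $d^{\Omega(k)}$ for weakly learning $\mathcal C_k$ without noise. This was their route to a $d^{\Omega(1/\eps)}$ lower bound for agnostically learning one halfspace. For one halfspace, the remaining quadratic gap was closed in~\cite{DKPZ21}. The class $\mathcal C_k$ has a quadratic gap of its own, and the role of noise in it has been unclear:
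\begin{center}
\emph{Is the exponent of $d$ for Problem~\ref{prob:main} equal to $k$ or to $k^2$, and how does it depend on $\eta$?}
\end{center}
We show that every power of $k$ between these two occurs, and we identify the noise rate at which it does. Optimality is measured in the SQ model~\cite{Kea98}.

\begin{definition}[\textsc{STAT} Oracle]
Given $q:\R^d\times\{\pm1\}\to[-1,1]$, the oracle $\textsc{STAT}(\tau)$ returns a number within $\tau$ of $\E[q(x,y)]$. An SQ algorithm accesses the examples only through such an oracle.
\end{definition}

\subsection{Our Results and Techniques}

Throughout, $d,k\ge2$ and logarithms are natural. Our main algorithmic result is the following.

\begin{theorem}\label{thm:alg}
For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds. If $2^{-k}\le\eta\le k^{-C}$, then Problem~\ref{prob:main} can be solved to error $\eta^{1-\delta}$, with probability at least $9/10$, with sample size and running time
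\[
d^{\,O_\delta(k^2\log^2k/\log(1/\eta))}\cdot\eta^{-O_\delta(k)} .
\]
The algorithm has an SQ implementation whose number of queries and inverse tolerance obey the same bound.
\end{theorem}

The exponent cannot be improved by more than a factor $O(\log^2k)$, even for weak learning.

\begin{theorem}\label{thm:sq}
There is a constant $c>0$ such that the following holds for all large $d$, all $k\le d^{1/5}$ and all $0<\eta\le1/4$. Let $\tau=d^{-c(k+k^2/\log(1/\eta))}$. Any SQ algorithm that solves Problem~\ref{prob:main} to error $1/2-\tau$ with probability $2/3$ makes $2^{\Omega(\sqrt d)}$ queries to $\textsc{STAT}(\tau)$.
\end{theorem}

Theorem~\ref{thm:sq} follows from known techniques. The new ingredient behind Theorem~\ref{thm:alg} is a lower bound on noise stability that remains valid far beyond the range of the union bound. Write $f_{\le m}$ for the part of the Hermite expansion of $f$ of degree at most $m$.

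\begin{theorem}\label{thm:stab}
There is an absolute constant $C$ such that every $f\in\mathcal C_k$ satisfies the following.
\begin{enumerate}
\item[(i)] If $x,x'$ are standard Gaussian vectors with correlation $\cos\theta$, where $0<\theta\le1/4$, then
\[
\E[f(x)f(x')]\ge\exp(-Ck\theta\log k).
\]
\item[(ii)] If $Ck\log k\le m\le k^2$, then $\|f_{\le m}\|_2^2\ge\exp(-Ck^2\log^2k/m)$.
\end{enumerate}
\end{theorem}

The parity of $k$ orthogonal homogeneous halfspaces has stability $(1-2\theta/\pi)^k$. So, up to the logarithm in the exponent, no arrangement of the hyperplanes and no choice of $G$ is less stable than this parity.

\paragraph{Discussion.}
Fix the target error to be $0.1$ and let $\eta\le0.01$. For $\eta>k^{-C}$, polynomial regression has exponent $O(k^2)$. For $\eta<2^{-k}$ and large $k$, we can apply Theorem~\ref{thm:alg} with noise bound $2^{-k}$. Hence the SQ exponent of $d$ is
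\[
\widetilde\Theta\big(k+k^2/\log(1/\eta)\big)
\]
at every noise rate. For example, at $\eta=2^{-\sqrt k}$ the factor $\eta^{-O(k)}$ is dominated by the power of $d$, and the whole SQ complexity is $d^{\widetilde\Theta(k^{3/2})}$.

The results can also be read as a tradeoff between approximation ratio and time. Let $k^C\le\alpha\le2^k$. Theorem~\ref{thm:alg} with $\eta=1/\alpha$ gives error $\alpha\cdot\opt+\alpha^{-1/2}$ with exponent $O(k^2\log^2k/\log\alpha)$. Theorem~\ref{thm:sq} with $\eta=1/(8\alpha)$ shows that error $\alpha\cdot\opt+1/4$ requires exponent $\Omega(k^2/\log\alpha)$.

We do not know whether the logarithms are needed, or whether error $O(\eta)$ is achievable with the same exponent.

\paragraph{Technical Overview.}
The standard Gaussian is a mixture of narrow Gaussians of width about $\theta$. To prove Theorem~\ref{thm:stab} we show that $f$ has a noticeable low-degree part under enough of these components. A typical component need not work. For a square wave with $k$ breakpoints in $[-100,100]$, the local signal is typically about $e^{-\Theta(k^2\theta^2)}$, and the stability comes from the rare centers that lie near or beyond the ends of the oscillation. In high dimension there is no obvious region of this kind, since the hyperplanes can form overlapping clusters at many scales.

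Our first step finds the right centers. For any $L\ge1$, Proposition~\ref{prop:centers} gives a set of measure $e^{-O(L)}$ on which the hyperplanes have density $\widetilde O(k/\sqrt L)$ along \emph{every} line. We move a Gaussian point to the maximizer of a weighted sum of distances to the hyperplanes, minus a quadratic penalty. This map is an injective piecewise translation, so the measure of its image is easy to bound. The weights come from a concave program that adapts to the correlations among the normals.

Our second step rules out cancellation between the up to $2^k$ cells near such a center. We multiply $f$ by products of the forms $\ell_i$ and take Fourier transforms. With the right normalization, the resulting vector has nonincreasing norm along every ray (Lemma~\ref{lem:mono}). Moments of degree at most $k$ therefore control all frequencies, with no dependence on the angles between the hyperplanes. Taking $L\approx k\theta\log k$ balances the two steps.

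The algorithm grows a subspace $V$. If $f$ is far from every function of the projection onto $V$, then smoothing $f$ in the directions orthogonal to $V$ leaves a gradient that is larger than the noise. This gradient yields a new direction. With $\theta\approx\log(1/\eta)/(k\log k)$, it can be estimated from Hermite coefficients of degree $O(\log(1/\eta)/\theta^2)$.

\paragraph{Related Work.}
The maximization in the first step is the one in Bang's solution of the plank problem~\cite{Ban51}, which has also been used for slicing the hypercube~\cite{YY21}. The weights are in the spirit of Lewis's change of density~\cite{Lew78}. The differential equation in the second step is a form of the Gauss--Manin system for hypergeometric integrals of arrangements~\cite{AK11}, and our normalization is modeled on the contravariant form of~\cite{SV91}. Growing a subspace from conditional moments follows~\cite{DIKZ25}; see also~\cite{DLB25}. Those papers reduce learning to the existence of low-degree conditional moments. Our contribution is the quantitative bound on these moments for $\mathcal C_k$. The lower bound combines the hidden-direction method~\cite{DKS17,DKZ20}, truncated periodic constructions as in~\cite{NT22}, and duality as in~\cite{DKPZ21}.

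\section{Preliminaries}

\paragraph{Notation.}
We write $\gamma$ for standard Gaussian measure. Inside expectations, $x,z,z'$ are independent standard Gaussian vectors and $Z$ is a standard Gaussian scalar. The Euclidean norm is $\|\cdot\|$, the $L^r(\gamma)$ norm is $\|\cdot\|_r$, and $P_U$ is the orthogonal projection onto a subspace $U$. A restriction of a function of $k$ halfspaces to an affine subspace is again such a function: constant forms can be dropped and replaced by unused ones.

\paragraph{Gaussian Analysis.}
The noise operator is $T_\rho g(x)=\E_z[g(\rho x+\sqrt{1-\rho^2}\,z)]$. It is self-adjoint, it contracts every $L^r(\gamma)$, and it multiplies the degree-$j$ Hermite component by $\rho^j$. On polynomials, $T_{1/2}$ has the inverse $T_2p(x)=\E_z[p(2x+\ii\sqrt3\,z)]$. If $g=\sum_jg_j$ is the decomposition by Hermite degree, then $\E\|\nabla g\|^2=\sum_jj\|g_j\|_2^2$. We use four standard inequalities.

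\begin{fact}[\cite{Pis86,Sid67,OD14}]\label{fact:gauss}\leavevmode
\begin{enumerate}
\item[(i)] If $N$ is $b$-Lipschitz, then $\E e^{tN(z)}\le\exp(t\E N+t^2b^2/2)$.
\item[(ii)] (\v Sid\'ak) If $\psi_1,\dots,\psi_k:[0,\infty)\to[0,1]$ are nonincreasing, then for any vectors $e_i$ we have $\E\prod_i\psi_i(|\ip{e_i}{z}|)\ge\prod_i\E\psi_i(|\ip{e_i}{z}|)$.
\item[(iii)] For smooth bounded $g$, $\E|g-\E g|\le2\E\|\nabla g\|$.
\item[(iv)] For a polynomial $q$ of degree at most $m$, $\|q\|_4\le3^{m/2}\|q\|_2$, and hence $\|q\|_2\le3^m\|q\|_1$.
\end{enumerate}
\end{fact}

\section{Lower Bound on Noise Stability}

The algorithm needs a version of Theorem~\ref{thm:stab} for real-valued functions and for norms close to $L^1$.

\begin{proposition}\label{prop:main}
For every $r>1$ there is a constant $C_r$ such that the following holds. If $g$ is a function of $k$ halfspaces with $|g|\ge1$ almost everywhere, and $0<\theta\le1/4$, then
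\[
\|T_{\cos\theta}\,g\|_r\ge\exp\big(-C_r(1+k\theta\log k)\big).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
(i) If $k\theta\le1$, the union bound gives $\E[f(x)f(x')]\ge1-2k\theta/\pi\ge e^{-2k\theta}$. Otherwise, use $\E[f(x)f(x')]\ge\|T_{\cos\theta}f\|_2^2$ and Proposition~\ref{prop:main}.

(ii) Let $X=k^2\log^2k/m$ and $\theta=Bk\log k/m$, for a large constant $B$. If $C$ is large enough, the assumption on $m$ gives $X\ge1$ and $\theta\le1/4$. Since $\cos\theta\le e^{-\theta^2/2}$,
\[
\|f_{\le m}\|_2^2\ge\|T_{\cos\theta}f\|_2^2-e^{-m\theta^2}\ge e^{-2C_2(1+BX)}-e^{-B^2X}\ge e^{-O(X)} .\qedhere
\]
\end{proof}

Proposition~\ref{prop:main} follows from two statements. The first provides many points near which the hyperplanes are sparse.

\begin{proposition}\label{prop:centers}
Let $\ell_i(x)=\ip{a_i}{x}+b_i$ with $\|a_i\|=1$ for $i\in[k]$, and let $L\ge1$. There is a set $\Omega$ with $\gamma(\Omega)\ge e^{-6L}$ such that, for all $\mu\in\Omega$ and $h\in\R^d$,
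\[
\sum_i\frac1{|\ell_i(\mu)|}\le O(k\log k),\qquad
\sum_i\frac{|\ip{a_i}{h}|}{|\ell_i(\mu)|}\le\frac{O(k\log k)}{\sqrt L}\,\|h\| .
\]
The implied constants are absolute.
\end{proposition}

The second shows that, at such a point, the value of $g$ on one cell cannot be hidden by its values on the others.

\begin{proposition}\label{prop:local}
Let $g$ be a function of the signs of $1+\ip{e_i}{z}$, $i\in[k]$. Suppose that
\[
\sum_i\|e_i\|\le A\qquad\text{and}\qquad\sum_i|\ip{e_i}{h}|\le\sqrt A\,\|h\|\quad\text{for all }h .
\]
Then $\|T_{1/2}\,g\|_r\ge e^{-O_r(A)}|g(0)|$ for every $r>1$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Normalize $\|a_i\|=1$. Put $s=(2/\sqrt3)\sin\theta$ and $c=\sqrt{1-s^2}$, so that $s/c\le2\theta$. Define $g_\mu(z)=g(c\mu+sz)$. If $\mu$ and $z$ are independent standard Gaussians, then $x=(c\mu+sz/2)/\cos\theta$ is a standard Gaussian, and $T_{1/2}\,g_\mu(z)=T_{\cos\theta}\,g(x)$. Hence
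\begin{equation}\label{eq:mixture}
\|T_{\cos\theta}\,g\|_r^r=\E_\mu\|T_{1/2}\,g_\mu\|_r^r .
\end{equation}
Apply Proposition~\ref{prop:centers} to the forms $\mu\mapsto\ell_i(c\mu)/c$, with $L=1+k\theta\log k$. For $\mu\in\Omega$, the function $g_\mu$ is, outside a null set, a function of the signs of $1+\ip{e_i}{z}$, where $e_i=sa_i/\ell_i(c\mu)$. These vectors satisfy $\sum_i\|e_i\|=O(L)$ and $\sum_i|\ip{e_i}{h}|=O(\sqrt L)\|h\|$. Also $|g_\mu(0)|\ge1$, because $g_\mu$ is constant near $0$. By Proposition~\ref{prop:local} with $A=O(L)$, the right side of~\eqref{eq:mixture} is at least $e^{-6L}e^{-O_r(L)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:centers}}

We first assign a weight to each hyperplane.

\begin{lemma}\label{lem:weights}
There is a positive semidefinite matrix $Q$ of trace one such that the numbers
\[
\alpha_i=\sqrt{a_i^\top Qa_i+1/L},\qquad w_i=\frac{\sqrt L}{k\alpha_i}
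\]
satisfy $w_i\ge\sqrt L/(2k)$, $\ \sum_iw_i\le L$, and $\sum_iw_i|\ip{a_i}{h}|\le\sqrt L\,\|h\|$ for all $h$.
\end{lemma}

\begin{proof}
Choose $Q$ to maximize $\sum_i\log(a_i^\top Qa_i+1/L)$. The first two bounds follow from $1/L\le\alpha_i^2\le2$. For a unit vector $h$, the derivative of the objective in the direction $hh^\top-Q$ is nonpositive. Therefore
\[
\sum_i\frac{\ip{a_i}{h}^2}{\alpha_i^2}\le\sum_i\frac{a_i^\top Qa_i}{\alpha_i^2}\le k .
\]
By Cauchy--Schwarz, $\sum_i|\ip{a_i}{h}|/\alpha_i\le k$, which is the third bound.
\end{proof}

For $\sigma\in\{\pm1\}^k$ let $v_\sigma=\sum_i\sigma_iw_ia_i$. Lemma~\ref{lem:weights} gives $\|v_\sigma\|\le\sqrt L$. Define
\begin{equation}\label{eq:bang}
F(z)=\max_{\mu\in\R^d}\Big\{\sum_iw_i|\ell_i(\mu)|-\tfrac12\|\mu-z\|^2\Big\}
=\max_{\sigma}\Big\{\sum_i\sigma_iw_i\ell_i(z)+\tfrac12\|v_\sigma\|^2\Big\}.
\end{equation}
The second expression is obtained by writing $|\ell_i|=\max_{\sigma_i}\sigma_i\ell_i$ and maximizing over $\mu$ first. It shows that $F$ is convex and piecewise affine, and that
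\begin{equation}\label{eq:lip}
F(z+h)-F(z)\le\sum_iw_i|\ip{a_i}{h}| .
\end{equation}
At each point $z$ where $F$ is differentiable, $\nabla F(z)=v_\sigma$ for any maximizing $\sigma$, and the first maximum in~\eqref{eq:bang} is attained at
\[
\mu(z)=z+\nabla F(z).
\]
We ignore the null set where $F$ is not differentiable. The next two lemmas bound the operator norm and the trace of the matrix
\[
M(z)=\sum_i\frac{w_i\,a_ia_i^\top}{|\ell_i(\mu(z))|}.
\]

\begin{lemma}\label{lem:op}
We have $|\ell_i(\mu(z))|\ge\sqrt L/(4k)$ for all $i$, and $\|M(z)\|_\op\le\log(4k)+2$.
\end{lemma}

\begin{proof}
Write $\mu=\mu(z)$ and $d_i=|\ell_i(\mu)|$. The objective at $\mu$ is at least the average of its values at $\mu\pm h$. Since $(|a+b|+|a-b|)/2=\max(|a|,|b|)$, this gives
\begin{equation}\label{eq:second}
\sum_iw_i\big(|\ip{a_i}{h}|-d_i\big)_+\le\tfrac12\|h\|^2 .
\end{equation}
Taking $h=w_ia_i$ yields $d_i\ge w_i/2\ge\sqrt L/(4k)$.

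Now fix a unit vector $h$, and let $R(t)=\sum_iw_i(t|\ip{a_i}{h}|-d_i)_+$. Then $R(t)=0$ for $t\le\sqrt L/(4k)$. Moreover, $R(t)\le t^2/2$ by~\eqref{eq:second}, and $R(t)\le t\sqrt L$ by Lemma~\ref{lem:weights}. Using $\int_0^\infty(ta-b)_+\,t^{-3}\,dt=a^2/(2b)$ for $a\ge0$ and $b>0$, we get
\[
h^\top M(z)h=2\int_0^\infty\frac{R(t)}{t^3}\,dt
\le\int_{\sqrt L/(4k)}^{\sqrt L}\frac{dt}{t}+2\int_{\sqrt L}^\infty\frac{\sqrt L}{t^2}\,dt=\log(4k)+2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:trace}
$\E_z[\tr\,M(z)]=O(L\log k)$.
\end{lemma}

\begin{proof}
Again write $d_i=|\ell_i(\mu(z))|$, and let $W_s(z)=\sum_{i:\,d_i\le s}w_i$ for $s>0$. Use $\mu(z)+sz'$ as a candidate in the maximum defining $F(z+sz')$, and average over $z'$. This gives
\[
\E_{z'}F(z+sz')-F(z)\ge\sum_iw_i\E_Z\big(s|Z|-d_i\big)_+\ge c_0\,s\,W_s(z),
\]
where $c_0=\E(|Z|-1)_+>0$. On the other hand, $z+sz'$ has the same law as $\sqrt{1+s^2}\,z$. So~\eqref{eq:lip} gives
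\[
\E F(z+sz')-\E F(z)\le\frac{s^2}{2}\sum_iw_i\E|\ip{a_i}{z}|\le\frac{s^2L}{2}.
\]
Thus $\E W_s=O(sL)$. We also have $W_s\le L$ for all $s$, and $W_s=0$ for $s<1/(4k)$ by Lemma~\ref{lem:op}. Hence
\[
\E[\tr\,M(z)]=\int_0^\infty\frac{\E W_s}{s^2}\,ds\le\int_{1/(4k)}^1\frac{O(L)}{s}\,ds+L=O(L\log k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:centers}]
By Markov's inequality, there is a set $\Omega_0$ with $\gamma(\Omega_0)\ge1/2$ on which $\sum_iw_i|\ip{a_i}{z}|\le4L$ and $\tr\,M(z)=O(L\log k)$. Let $\Omega=\mu(\Omega_0)$.

Convexity of $F$ gives $\ip{\mu(z)-\mu(z')}{z-z'}\ge\|z-z'\|^2$, so the map $\mu$ is injective. It is a translation on each of finitely many pieces. On $\Omega_0$ we have $\ip{z}{\nabla F(z)}\le4L$, and $\|\nabla F\|^2\le L$ everywhere. Therefore
\[
\gamma(\Omega)=\int_{\Omega_0}\exp\Big(-\ip{z}{\nabla F(z)}-\tfrac12\|\nabla F(z)\|^2\Big)\,d\gamma(z)\ge\tfrac12e^{-9L/2}\ge e^{-6L}.
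\]

Fix $z\in\Omega_0$, and write $M=M(z)$ and $d_i=|\ell_i(\mu(z))|$. The definition of the weights gives
\[
S:=\sum_i\frac1{w_id_i}=\frac{k^2}{L}\sum_i\frac{w_i\alpha_i^2}{d_i}
=\frac{k^2}{L}\Big(\tr(QM)+\frac{\tr\,M}{L}\Big)=O\Big(\frac{k^2\log k}{L}\Big),
\]
since $\tr(QM)\le\|M\|_\op$. By Cauchy--Schwarz,
\[
\sum_i\frac1{d_i}\le\sqrt{S\,\tr\,M}=O(k\log k),\qquad
\sum_i\frac{|\ip{a_i}{h}|}{d_i}\le\sqrt{S\,h^\top Mh}\le\frac{O(k\log k)}{\sqrt L}\,\|h\| .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:local}}

Consider forms $\ell_i(x)=\ip{a_i}{x}+b_i$, where the $a_i$ need not be unit vectors. Call $I\subseteq[k]$ \emph{independent} if the vectors $(a_i)_{i\in I}$ are linearly independent. For such $I$, define
\[
p_I=\prod_{j\notin I}\ell_j,\qquad \vol_I=\sqrt{\det\big(\ip{a_i}{a_j}\big)_{i,j\in I}},
\]
with $\vol_\emptyset=1$.

\begin{lemma}\label{lem:mono}
If $g$ is a function of the signs of $\ell_1,\dots,\ell_k$, then for every $\omega\in\R^d$,
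\[
\Big|\E\big[g(x)\,p_\emptyset(x)\,e^{\ii\ip{\omega}{x}}\big]\Big|^2\le\sum_{I\text{ independent}}\vol_I^2\,\big(\E[g\,p_I]\big)^2 .
\]
\end{lemma}

\begin{proof}
For independent $I$, let $\phi_I(t)=\E[g\,p_I\,e^{\ii t\ip{\omega}{x}}]$ and $m_I(t)=\vol_I\,\phi_I(t)$. It suffices to show that $\sum_I|m_I(t)|^2$ is nonincreasing for $t\ge0$.

Write $\omega=\sum_{i\in I}c_{I,i}\,a_i+u_I$, with $u_I$ orthogonal to $a_i$ for all $i\in I$. Then
\[
\ip{\omega}{x}=\sum_{i\in I}c_{I,i}\,\ell_i(x)+\beta_I+\ip{u_I}{x}
\]
for a real constant $\beta_I$. For $i\in I$ we have $\ell_ip_I=p_{I\setminus i}$.

On a line parallel to $u_I$, the function $g$ can jump only at a zero of some $\ell_j$ with $j\notin I$, and $p_I$ vanishes there. So $g\,p_I$ is continuous and piecewise polynomial on the line. Its derivative in the direction $u_I$ is $g\sum_j\ip{a_j}{u_I}\,p_{I\cup j}$. Here and below, $j$ ranges over the indices outside $I$ for which $I\cup j$ is independent, since $\ip{a_j}{u_I}=0$ for the others. Gaussian integration by parts along $u_I$ gives
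\[
\E\big[\ip{u_I}{x}\,g\,p_I\,e^{\ii t\ip{\omega}{x}}\big]=\sum_j\ip{a_j}{u_I}\,\phi_{I\cup j}+\ii t\|u_I\|^2\phi_I .
\]
Consequently,
\[
\phi_I'=\ii\Big(\sum_{i\in I}c_{I,i}\,\phi_{I\setminus i}+\beta_I\phi_I+\sum_j\ip{a_j}{u_I}\,\phi_{I\cup j}\Big)-t\|u_I\|^2\phi_I .
\]
In vector form, $m'=\ii Hm-t\Delta m$, where $\Delta$ is diagonal and nonnegative and $H$ is real.

We claim that $H$ is symmetric. Its nonzero off-diagonal entries join sets $I$ and $J=I\cup j$. Let $n$ be the component of $a_j$ orthogonal to the span of $(a_i)_{i\in I}$. Then
\[
\vol_J=\|n\|\vol_I,\qquad c_{J,j}=\ip{\omega}{n}/\|n\|^2,\qquad \ip{a_j}{u_I}=\ip{\omega}{n}.
\]
It follows that
\[
H_{J,I}=c_{J,j}\frac{\vol_J}{\vol_I}=\frac{\ip{\omega}{n}}{\|n\|}=\ip{a_j}{u_I}\frac{\vol_I}{\vol_J}=H_{I,J}.
\]
Thus $\ii H$ is skew-Hermitian, and $\frac{d}{dt}\|m\|^2=-2t\,m^*\Delta m\le0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
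We apply Lemma~\ref{lem:mono} with $\ell_i(z)=1+\ip{e_i}{z}$. The function $(1-|t|)_+$ is the Fourier transform of a probability density, the Fej\'er kernel. Hence
\[
\Psi(z)=\prod_i\big(1-|\ip{e_i}{z}|\big)_+
\]
is an average of characters $e^{\ii\ip{\omega}{z}}$. By Hadamard's inequality, $\sum_I\vol_I\le\prod_i(1+\|e_i\|)\le e^A$. So the lemma gives
\begin{equation}\label{eq:local}
\big|\E[g\,p_\emptyset\Psi]\big|\le e^A\max_I\big|\E[g\,p_I]\big| .
\end{equation}

We first bound the left side from below. Wherever $\Psi>0$, all the forms are positive, so $g=g(0)$ and $p_\emptyset\ge\Psi$. For all $s\ge0$ we have $\E(1-s|Z|)_+^2\ge e^{-O(s)}$: the expectation is at least $1-2s$ when $s\le1/4$, and it is $\Omega(1/s)$ otherwise. Fact~\ref{fact:gauss}(ii) now gives
\[
\big|\E[g\,p_\emptyset\Psi]\big|\ge|g(0)|\E[\Psi^2]\ge|g(0)|\prod_ie^{-O(\|e_i\|)}\ge|g(0)|\,e^{-O(A)} .
\]

For the right side, let $N(h)=\sum_i|\ip{e_i}{h}|$. This function is $\sqrt A$-Lipschitz and has mean at most $A$. By Fact~\ref{fact:gauss}(i), $\E e^{tN}\le e^{(t+t^2/2)A}$ for $t\ge0$. Since $|1+\zeta|\le e^{|\zeta|}$ for complex $\zeta$,
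\[
|T_2p_I(z)|\le e^{2N(z)}\E_{z'}e^{\sqrt3N(z')} .
\]
Hence $\|T_2p_I\|_{r'}\le e^{O_r(A)}$, where $r'=r/(r-1)$. By H\"older's inequality,
\[
\big|\E[g\,p_I]\big|=\big|\E[T_{1/2}\,g\cdot T_2p_I]\big|\le e^{O_r(A)}\|T_{1/2}\,g\|_r .
\]
Substituting both bounds into~\eqref{eq:local} proves the proposition.
\end{proof}

\section{The Learning Algorithm}

In this section we prove Theorem~\ref{thm:alg}. Fix $f\in\mathcal C_k$ with $\pr[f(x)\ne y]\le2\eta$. Let $a_1,\dots,a_k$ be its unit normals and $W$ their span. Write $\bar y(x)=\E[y\mid x]$, so that $\|\bar y-f\|_1\le4\eta$.

\paragraph{Parameters.}
Set
\[
\kappa=\frac\delta6,\quad r=1+\kappa,\quad\Lambda=\log\frac1\eta,\quad
\theta=\frac{c\Lambda}{k\log k},\quad m=\Big\lceil\frac{4\Lambda}{\theta^2}\Big\rceil,\quad\nu=\eta^{1-\kappa},
\]
where $c=\min\{1/4,\kappa/(2rC_r)\}$. Since $\eta\ge2^{-k}$, we have $\theta\le1/4$ and $m=O_\delta(k^2\log^2k/\Lambda)$. Since $\eta\le k^{-C}$, taking $C$ large makes any fixed polynomial in $k$, $\Lambda$, $1/\theta$ and $1/\kappa$ smaller than $\eta^{-\kappa}$. We use this repeatedly. For large $C$, Proposition~\ref{prop:main} gives
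\begin{equation}\label{eq:signal}
\|T_{\cos\theta}\,g\|_r^r\ge\eta^\kappa\,(\inf|g|)^r
\end{equation}
for every function $g$ of $k$ halfspaces.

\paragraph{One Round.}
The algorithm maintains a subspace $V$, initially $\{0\}$. Write $x=(u,v)$ with $u\in V$ and $v\in V^\perp$, and let $n=\dim V$. Let $S$ be the operator $T_{\cos\theta}$ acting on $v$ alone, and put $Dg=\nabla_vSg$.

Divide the box $[-2\sqrt\Lambda,2\sqrt\Lambda]^n\subseteq V$ into equal cubes of side between $\eta^3/2$ and $\eta^3$. The \emph{cells} are these cubes and the complement of the box. (When $n=0$ there is a single cell.) Let $\mathcal H$ be the space of functions that, for $u$ in each cell, equal a fixed polynomial in $v$ of degree at most $m$. Let $\Pi$ be the orthogonal projection onto $\mathcal H$. A round consists of three steps.

\begin{enumerate}
\item Using fresh examples, compute $\hat y\in\mathcal H$ with $\|\hat y-\Pi\bar y\|_2\le\eta$.
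\item Let $\Sigma=\E\big[D\hat y\,(D\hat y)^\top/\|D\hat y\|\big]$, with the convention $0/0=0$. Compute a positive semidefinite matrix $\widehat\Sigma$ on $V^\perp$ with $\|\widehat\Sigma-\Sigma\|_\op\le\nu$. Let $\lambda$ be its top eigenvalue and $e$ a corresponding unit eigenvector.
\item If $\lambda\ge\eta^{1-2\kappa}$, add $e$ to $V$ and begin another round. Otherwise (or if $V=\R^d$), output $h(x)=\sign\big(\E_{v}\hat y(u,v)\big)$.
\end{enumerate}

If $\dim V$ exceeds $3k/\kappa$, the algorithm stops and outputs a constant. Correctness follows from two lemmas, which assume that the estimates in Steps 1 and 2 are accurate.

\begin{lemma}\label{lem:rounds}
At most $3k/\kappa$ directions are added to $V$.
\end{lemma}

\begin{lemma}\label{lem:stop}
A hypothesis output in Step 3 has error at most $\eta^{1-\delta}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Given the lemmas, it remains to implement Steps 1 and 2. The space $\mathcal H$ has an orthonormal basis consisting of products of a normalized cell indicator and a Hermite polynomial. Its dimension is $J\le(d+1)^m\eta^{-O_\delta(k)}$. For each basis element $\psi$, estimate $\E[y\,\psi(x)]$ by its empirical mean over $\lceil J/\eta^3\rceil$ examples. Since $\E[(y\psi)^2]=1$, the expectation of $\|\hat y-\Pi\bar y\|_2^2$ is at most $\eta^3$. So Step 1 fails with probability at most $\eta$.

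Step 2 needs no labels. The operator $D$ has $L^2$ norm at most $\sup_j\sqrt j\,e^{-j\theta^2/2}\le1/\theta$, so $\E\|D\hat y\|^2\le4/\theta^2$. By Chebyshev's inequality in Frobenius norm, an average over $\eta^{-O(1)}$ Gaussian points is a valid $\widehat\Sigma$ except with probability $\eta$. A union bound over the rounds gives the success probability, and each round takes time polynomial in $J$ and $d/\eta$.

For the SQ implementation, note that every cell has measure $\eta^{O_\delta(k)}$. Fact~\ref{fact:gauss}(iv) then gives $\E\psi^4\le9^m\eta^{-O_\delta(k)}$. Clipping $\psi$ to $[-B,B]$ changes $\E[y\psi]$ by at most $\E\psi^4/B^3$. So each coefficient can be obtained to accuracy $\eta/\sqrt J$ from one bounded query of tolerance $d^{-O(m)}\eta^{O_\delta(k)}$.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:rounds} and~\ref{lem:stop}}

Both proofs use the fact that the estimated gradient is close in $L^1$ to the noiseless one. Let $\mathcal A$ be the operator that averages $u$ over its cell, keeping $v$ fixed.

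\begin{lemma}\label{lem:grad}
We have $\|\mathcal A\bar y-f\|_1\le5\eta$ and $\E\|D\hat y-Df\|\le\nu$.
\end{lemma}

\begin{proof}
Resampling $u$ within its cell can change $f$ only if $u$ lies outside the box, or $|\ell_i(x)|\le\eta^3\sqrt n$ for some $i$. Hence $\|\mathcal Af-f\|_1\le2(2n\eta^2+k\eta^3\sqrt n)\le\eta$. Since $\mathcal A$ contracts $L^1$, the first claim follows.

For the second, let $\xi=\mathcal A\bar y-f$ and write
\[
\hat y-f=(\hat y-\Pi\bar y)+(\Pi\bar y-\mathcal A\bar y)+\xi .
\]
The first term contributes at most $\eta/\theta$ to $\E\|D\hat y-Df\|$. The second has $L^2$ norm at most one and contains only Hermite degrees above $m$ in $v$. It contributes at most
\[
\sup_{j>m}\sqrt j\,e^{-j\theta^2/2}\le e^{-m\theta^2/4}/\theta\le\eta/\theta .
\]
For the third, Gaussian integration by parts gives
\[
D\xi(u,v)=\cot\theta\cdot\E_z\big[\xi(u,v\cos\theta+z\sin\theta)\,z\big].
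\]
Take the inner product with a unit vector $e'$, and split the expectation according to whether $|\ip{e'}{z}|\le\sqrt{2\Lambda}$. Since $|\xi|\le2$, we obtain $\|D\xi\|\le(\sqrt{2\Lambda}\,S|\xi|+2\eta)/\theta$ pointwise. The three contributions add up to at most $(5\sqrt{2\Lambda}+4)\eta/\theta\le\nu$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rounds}]
Consider a round that adds $e$. Put $\chi=\ip{e}{D\hat y}/\|D\hat y\|$, so that $|\chi|\le1$ and $\Sigma e=\E[\chi\,D\hat y]$. Let $b=\E[\chi\,Df]\in V^\perp$. By Lemma~\ref{lem:grad} and Step 2,
\begin{equation}\label{eq:close}
\|b-\lambda e\|\le2\nu .
\end{equation}
For $h\in V^\perp$ and $t>0$, a union bound over the hyperplanes gives $\|f(\cdot+th)-f\|_1\le t\sum_i|\ip{a_i}{h}|$. Applying $S$ and Fatou's lemma, we get
\[
|\ip{b}{h}|\le\E|\ip{Df}{h}|\le\sum_i|\ip{a_i}{h}| .
\]
The right side is the support function of the convex set $\{\sum_it_iP_{V^\perp}a_i:|t_i|\le1\}$, so $b$ belongs to this set. Thus $b=P_{V^\perp}w$ for some $w\in W$ with $\|w\|\le k$.

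Let $\sigma=\nu/k\in[\eta,1]$, and define a quadratic form on $W$ by
\[
B_V(w')=\|P_{V^\perp}w'\|^2+\sigma^2\|w'\|^2 .
\]
Its determinant always lies in $[\eta^{2k},2^k]$. Adding $e$ to $V$ subtracts the rank-one form $\ip{e}{w'}^2$. This multiplies the determinant by $\min_{w'\ne0}\big(1-\ip{e}{w'}^2/B_V(w')\big)$. Taking $w'=w$ and using~\eqref{eq:close}, we see that this factor is at most
\[
\frac{\|b\|^2-\ip{e}{b}^2+\sigma^2\|w\|^2}{\|b\|^2}\le\frac{5\nu^2}{(\lambda-2\nu)^2}\le\frac{5}{(\eta^{-\kappa}-2)^2}\le\eta^\kappa .
\]
After $T$ additions we therefore have $\eta^{\kappa T}\ge\eta^{2k}/2^k\ge\eta^{3k}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stop}]
The gradient $Df$ takes values in the subspace $U=P_{V^\perp}W$, of dimension at most $k$. By Lemma~\ref{lem:grad},
\[
k\|\Sigma\|_\op\ge\tr(P_U\Sigma)=\E\frac{\|P_UD\hat y\|^2}{\|D\hat y\|}
\ge\E\|D\hat y\|-\E\|P_{U^\perp}D\hat y\|\ge\E\|Df\|-2\nu .
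\]
When the algorithm stops in Step 3, $\|\Sigma\|_\op\le\eta^{1-2\kappa}+\nu$. So $\E\|Df\|\le\eta^{1-3\kappa}$. Let $f_V(u)=\E_vf(u,v)$. Applying Fact~\ref{fact:gauss}(iii) for each $u$ gives $\|Sf-f_V\|_1\le2\eta^{1-3\kappa}$.

For fixed $u$, the function $g_u=f(u,\cdot)-f_V(u)$ is a function of $k$ halfspaces. It satisfies $q(u)\le|g_u|\le2$, where $q(u)=1-|f_V(u)|$. By~\eqref{eq:signal},
\[
\eta^\kappa q(u)^r\le\|T_{\cos\theta}\,g_u\|_r^r\le2\|T_{\cos\theta}\,g_u\|_1 .
\]
Averaging over $u$ and using Jensen's inequality, we get $(\E q)^r\le4\eta^{1-4\kappa}$, and hence $\E q\le4\eta^{1-5\kappa}$. Since $f$ is Boolean,
\[
\|f-f_V\|_1=\E[1-f_V^2]\le2\E q\le8\eta^{1-5\kappa}.
\]
Finally, let $\hat y_V(u)=\E_v\hat y(u,v)$. The functions $\Pi\bar y$ and $\mathcal A\bar y$ have the same average over $v$, so Lemma~\ref{lem:grad} gives $\|\hat y_V-f_V\|_1\le6\eta$. Therefore
\[
\pr[h(x)\ne y]\le\E|y-\hat y_V|\le4\eta+8\eta^{1-5\kappa}+6\eta\le\eta^{1-\delta}.\qedhere
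\]
\end{proof}

\section{SQ Lower Bound}

In this section we prove Theorem~\ref{thm:sq}. It follows from a one-dimensional construction.

\begin{proposition}\label{prop:hard}
For $0<\eta\le1/4$, there are an integer $m=\Theta(k+k^2/\log(1/\eta))$, a function $f:\R\to\{\pm1\}$ with at most $k$ breakpoints, and a function $g:\R\to[-1,1]$, such that $\|f-g\|_1\le2\eta$ and $\E[g(Z)Z^j]=0$ for all $0\le j<m$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
By a random choice, there is a set $\mathcal V$ of $2^{\Omega(\sqrt d)}$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. For $v\in\mathcal V$, let the label $y\in\{\pm1\}$ have conditional mean $g_v(x)=g(\ip{v}{x})$. Then $f(\ip{v}{x})\in\mathcal C_k$ has error $\|f-g\|_1/2\le\eta$. The Hermite expansion of $g$ starts at degree $m$, so $|\E[g_ug_v]|\le d^{-m/4}$ for distinct $u,v\in\mathcal V$. For small $c$ and large $d$, this is at most $\tau^2/2$.

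Let $\|\psi\|_2\le1$, and suppose that $|\E[\psi g_v]|>\tau$ for $N$ vectors $v$. Summing these $g_v$ with the appropriate signs and applying Cauchy--Schwarz gives $N^2\tau^2\le N+N^2\tau^2/2$. Hence $N\le2/\tau^2$.

Every query has the form $q_0(x)+y\,q_1(x)$ with $|q_1|\le1$. Answer it with $\E q_0$. This answer is valid for all but $2/\tau^2$ vectors $v$. Likewise, the final hypothesis has error at least $1/2-\tau/2$ for all but $2/\tau^2$ vectors. These statements hold for every outcome of the algorithm's randomness. So success with probability $2/3$ for a uniformly random $v$ requires at least $|\mathcal V|\tau^2/3-1$ queries. Since $k\le d^{1/5}$, we have $\log(1/\tau)=o(\sqrt d)$, and this number is $2^{\Omega(\sqrt d)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}

Let $\Lambda=\log(1/\eta)$. Proposition~3.2 of~\cite{DKZ20} states that there is a function $f:\R\to\{\pm1\}$ with at most $k$ breakpoints such that $\E[f(Z)Z^j]=0$ for all $0\le j<k$. If $\Lambda>k/10$, we take $g=f$ and $m=k$.

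Now suppose that $\Lambda\le k/10$. Put $R=2\sqrt\Lambda$, $\omega=k/R\ge5\sqrt\Lambda$, and $n=\lfloor\omega^2/16\rfloor$. Consider the square wave
\[
s(t)=\sign(\sin\omega t)=\frac4\pi\sum_{j\text{ odd}}\frac{\sin(j\omega t)}{j},
\]
where the series converges in $L^2(\gamma)$. The squared moduli of the Hermite coefficients of $e^{\ii\zeta t}$ form the Poisson distribution with mean $\zeta^2$. Its weight on degrees at most $n$ is therefore at most $2^ne^{-\zeta^2/2}$. Summing over $j$ gives $\|s_{\le n}\|_2\le4\cdot2^{n/2}e^{-\omega^2/4}$. By Fact~\ref{fact:gauss}(iv), every polynomial $q$ of degree at most $n$ satisfies
\[
|\E[s\,q]|\le4\cdot5^ne^{-\omega^2/4}\|q\|_1\le\beta\|q\|_1,\qquad\text{where }\beta=4e^{-\omega^2/8}\le4\eta^3\le\eta/4 .
\]
By the Hahn--Banach theorem, there is a function $\xi$ with $|\xi|\le\beta$ and $\E[\xi q]=\E[s\,q]$ for all such $q$. Let $g=(s-\xi)/(1+\beta)$. Then $|g|\le1$ and $|g-s|\le2\beta$. The moments of $g$ of degree less than $m=n+1$ vanish, and $m\ge k^2/(64\Lambda)$.

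Let $f$ agree with $s$ on $[-R,R]$ and extend it by constants on both sides. It has at most $2R\omega/\pi+1\le k$ breakpoints, since $k\ge10\Lambda>3$. Finally,
\[
\|f-g\|_1\le2\,\pr[|Z|>R]+2\beta\le4\eta^2+\eta/2\le2\eta .
\]
This proves the proposition.\qed

\end{document}
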